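\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assB}{Assumption (B)}
\newtheorem*{assV}{Assumption (V)}
\newtheorem*{assC}{Assumption (C)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Sk}{\operatorname{Sk}}

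\begin{document}
\sloppy

\begin{center}
{\Large\textbf{Reflected Mean Field Games on the Half-Line\\[3pt] with Discontinuous and Degenerate Controlled Volatility}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove the existence of Markovian equilibria for mean field games with reflection on the half-line, when the drift and the volatility are both controlled, depend on the population, and may be discontinuous in the state. The Lipschitz and ellipticity hypotheses of Laayoun, Jarni and Missaoui are replaced by the single local inequality
\[
|b(x)-b(y)|+|\sigma^2(x)-\sigma^2(y)|\le L\big(|x-y|+\sigma^2(x)\big),
\]
which follows from either of them. We keep a compact control set, the usual growth bounds, continuity in the control and an integrated form of continuity in the measure. The terminal and boundary costs are continuous, while the running cost has to be continuous only where the volatility vanishes. In the uniformly elliptic case, the drift, the volatility and the running cost may be merely measurable in time and state. The equilibrium is relaxed in general, and strict under a convexity assumption. Counterexamples show that $|x-y|$ cannot be replaced by $|x-y|^\gamma$ for any $\gamma\in(0,1)$, and that the corresponding statement is false in dimension two.
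\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe equilibria among a large number of similar players, each of whom sees the others only through their distribution. One freezes this distribution, solves the control problem of a single player, and asks that the optimally controlled state reproduce the frozen distribution.

We consider games whose state is kept in $\R_+=[0,\infty)$ by reflection. Given a flow $(\mu_t)_{t\in[0,T]}$ of probability measures on $\R_+$, the player minimizes
\begin{equation}\label{cost}
\E\Big[\int_0^T f(t,X_t,\mu_t,u_t)\,\dd t+\int_0^T h(t,X_t,\mu_t)\,\dd K_t+g(X_T,\mu_T)\Big]
\end{equation}
subject to
\begin{equation}\label{state}
\begin{cases}
\dd X_t=b(t,X_t,\mu_t,u_t)\,\dd t+\sigma(t,X_t,\mu_t,u_t)\,\dd B_t+\dd K_t,\qquad X_0\sim\lambda,\\[2pt]
X_t\ge0,\qquad \int_0^T X_t\,\dd K_t=0,
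\end{cases}
\end{equation}
where $K$ is continuous, non-decreasing and starts from $0$. The flow is an equilibrium if $\mu_t$ is the law of $X_t$ for every $t$, for some optimal state process $X$.

Without reflection, equilibria have been constructed from systems of partial differential equations \cite{LL}, from the stochastic maximum principle \cite{CD}, and from weak formulations of the control problem \cite{CL,Lacker}. We follow the third route. Lacker \cite{Lacker} combined the relaxed controls of \cite{EKNJ,HL} with the theorems of Berge and Kakutani, and treated controlled, degenerate volatility for coefficients that are Lipschitz in the state. Discontinuous drifts and costs, including rank effects, are allowed in \cite{CL} and in the elliptic case of \cite{Lacker}. In both results the volatility is nondegenerate and uncontrolled; it does not depend on the measure in the first, and it is continuous in the second.

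With reflection, Bayraktar, Budhiraja and Cohen \cite{BBC} studied a queueing model with drift control. The general problem \eqref{cost}--\eqref{state} was treated by Laayoun, Jarni and Missaoui \cite{LJM}. For $b$ and $\sigma$ Lipschitz in $(x,\mu)$ and continuous costs, they obtain a relaxed equilibrium \cite[Theorem 2.1]{LJM}. If $\sigma$ is also uniformly elliptic, they obtain a Markovian one \cite[Theorem 2.2]{LJM}. Laayoun and Missaoui \cite{LM} extended these theorems to convex domains in $\R^d$, and Bo, Wang and Yu \cite{BWY} allowed interaction through the controls. Both papers keep the Lipschitz condition in the state. Liang, Yu and Zhang \cite{LYZ} used linear programming to obtain relaxed Markovian equilibria for reflected jump diffusions in bounded convex domains, under continuity assumptions on the coefficients.

We show that both theorems of \cite{LJM} remain true when the Lipschitz and ellipticity conditions are replaced by the inequality
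\begin{equation}\label{key}
|b(t,x,\nu,u)-b(t,y,\nu,u)|+|\sigma^2(t,x,\nu,u)-\sigma^2(t,y,\nu,u)|\le L\big(|x-y|+\sigma^2(t,x,\nu,u)\big),
\end{equation}
required on bounded sets. The other hypotheses, listed in Assumption (B), are also weaker than those of \cite{LJM}. Inequality \eqref{key} holds for Lipschitz coefficients. It also holds for arbitrary locally bounded measurable coefficients when $\sigma$ is uniformly elliptic. In addition, it covers mixed problems, in which the player can choose at every point between deterministic motion and a diffusion with discontinuous volatility. To our knowledge, existence with a discontinuous controlled volatility is new even in the uniformly elliptic case. Our result is one-dimensional, so it does not contain those of \cite{LM,LYZ}. We show that it fails in the quadrant, and that on the half-line the power of $|x-y|$ in \eqref{key} cannot be lowered.

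The main difficulty is to show that a limit of optimal controls is optimal. In \cite{Lacker,LJM} one solves the state equation for two nearby flows with the same noise and the same control, and compares the paths. This is not possible here, because \eqref{key} admits volatilities for which pathwise uniqueness fails \cite{Barlow}. Moreover, for multidimensional control problems with measurable coefficients, the value need not be upper semicontinuous with respect to the coefficients \cite{CPP}. We approximate only the occupation measure of a competitor. By convex duality, in the spirit of \cite{FV}, this reduces to the stability of the value for Lipschitz running costs. We prove that stability from an energy estimate for the Bellman equation which does not depend on the ellipticity constant. The boundary is handled by an entropy inequality for the derivative of the value function, an idea taken from the theory of scalar conservation laws \cite{BLN,Otto}.

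Section \ref{sec2} contains the relaxed formulation, the assumptions and the main results, together with the passage from relaxed to Markovian solutions. Section \ref{sec3} proves the existence of a relaxed solution, and Section \ref{sec4} gives the counterexamples. Three estimates for reflected It\^o processes are proved in the Appendix.

\section{Assumptions and the main results}\label{sec2}

For a Polish space $E$, we write $\cP(E)$ for the set of Borel probability measures on $E$. Those with a finite second moment form $\cP_2(E)$, which carries the Wasserstein distance $W_2$. A subset of $\cP_2(E)$ is relatively compact if and only if it is tight and has uniformly integrable second moments. For $\nu\in\cP_2(\R_+)$ we put $|\nu|_2=(\int x^2\nu(\dd x))^{1/2}$.

Let $\cC^+$ be the space of continuous paths from $[0,T]$ to $\R_+$, and let $\|x\|_t=\sup_{s\le t}|x_s|$. The non-decreasing paths starting from $0$ form $\mathcal A^+$. For $\mu\in\cP_2(\cC^+)$, we denote by $\mu_t$ the marginal at time $t$, and we put $\|\mu\|_t^2=\int\|x\|_t^2\,\mu(\dd x)$.

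\subsection{Control rules}

The control set $U$ is a compact metric space, and $\lambda\in\cP_2(\R_+)$. Let $\mathcal U$ be the compact space of measures on $[0,T]\times U$ whose first marginal is Lebesgue measure. On $\Omega=\cC^+\times\mathcal U\times\mathcal A^+$ we use the coordinates $(X,Q,K)$ and their natural filtration. We fix a predictable disintegration $Q(\dd t,\dd u)=Q_t(\dd u)\dd t$; see \cite[Lemma 3.2]{Lacker}.

Let $c=(a,b)$ be a pair of Borel functions on $\mathsf E=[0,T]\times\R_+\times U$ such that, for some $\Lambda$,
\begin{equation}\label{growth}
0\le a(t,x,u)\le\Lambda(1+x)^2,\qquad |b(t,x,u)|\le\Lambda(1+x).
\end{equation}

\begin{definition}
A measure $P\in\cP(\Omega)$ is a \emph{control rule} for $c$ if $P\circ X_0^{-1}=\lambda$, $\int_0^TX_t\,\dd K_t=0$ a.s., and
\[
\phi(X_t)-\int_0^t\!\!\int_U\big(a(s,X_s,u)\phi''(X_s)+b(s,X_s,u)\phi'(X_s)\big)Q_s(\dd u)\dd s-\int_0^t\phi'(X_s)\,\dd K_s
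\]
is a martingale for every $\phi\in C_b^2(\R)$. The set of control rules is denoted by $\cR(c)$. The \emph{occupation measure} of $P\in\cP(\Omega)$ is
\[
m^P(\dd t,\dd x,\dd u)=\E^P\big[\delta_{X_t}(\dd x)Q_t(\dd u)\big]\dd t .
\]
\end{definition}

Equivalently, $X_0\sim\lambda$, the process $Y=X-X_0-K$ is a continuous semimartingale with drift rate $\int b\,\dd Q_t$ and variance rate $2\int a\,\dd Q_t$, and $X$ is the image of $Y$ under the Skorokhod map:
\begin{equation}\label{skor}
X=\Sk(X_0,Y),\qquad \Sk_t(x,y)=x+y_t+\sup_{s\le t}(x+y_s)^-.
\end{equation}

\subsection{Relaxed MFGs with reflected dynamics}

For $\mu\in\cP_2(\cC^+)$, let $c^\mu(t,x,u)=(\tfrac12\sigma^2,b)(t,x,\mu_t,u)$ and $\cR(\mu)=\cR(c^\mu)$. The cost of $P\in\cR(\mu)$ is
\[
J(\mu,P)=\E^P\Big[\int_0^T\!\!\int_U f(t,X_t,\mu_t,u)Q_t(\dd u)\dd t+\int_0^Th(t,0,\mu_t)\,\dd K_t+g(X_T,\mu_T)\Big].
\]
Here we used that $K$ increases only when $X=0$. Let $\cR^*(\mu)$ be the set of minimizers of $J(\mu,\cdot)$ over $\cR(\mu)$. The following notions of solution are those of \cite{Lacker,LJM}.

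\begin{definition}\label{defsol}
A measure $P\in\cP_2(\Omega)$ is a \emph{relaxed MFG solution} if $P\in\cR^*(P\circ X^{-1})$. It is a \emph{relaxed Markovian} solution if, in addition, $Q=\hat q(t,X_t)(\dd u)\dd t$ a.s.\ for a Borel map $\hat q:[0,T]\times\R_+\to\cP(U)$. It is a \emph{strict Markovian} solution if one can take $\hat q=\delta_{\hat\alpha}$ for a Borel map $\hat\alpha:[0,T]\times\R_+\to U$.
\end{definition}

\begin{assB}\leavevmode
\begin{description}
\item[(B.1) (Measurability)] The functions $b,\sigma,f$ on $[0,T]\times\R_+\times\cP_2(\R_+)\times U$ are Borel and continuous in $u$. The function $g$ is Borel.

\item[(B.2) (Growth)] There is a constant $C_1$ such that
\[
|b|+|\sigma|\le C_1(1+x+|\nu|_2),\qquad |f|+|g|\le C_1(1+x^2+|\nu|_2^2).
\]

\item[(B.3) (Dependence on the measure)] If $\nu_n\to\nu$ in $\cP_2(\R_+)$, then for all $t$, all $R>0$ and $\varphi\in\{b,\sigma^2,f\}$,
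\[
\int_0^R\sup_{u\in U}|\varphi(t,x,\nu_n,u)-\varphi(t,x,\nu,u)|\,\dd x\longrightarrow0 .
\]

\item[(B.4) (Dependence on the state)] For each $R>0$ there is $L$ such that \eqref{key} holds for all $t,u$, whenever $x,y,|\nu|_2\le R$.

\item[(B.5) (Running cost)] For each $t$, the function $f(t,\cdot,\cdot,\cdot)$ is continuous at every point $(x,\nu,u)$ where $\sigma(t,x,\nu,u)=0$.

\item[(B.6) (Boundary and terminal costs)] The map $(t,\nu)\mapsto h(t,0,\nu)$ is continuous. Either $g$ is continuous, or Assumption (V) below holds and, for each $\nu$, $g$ is continuous at $(x,\nu)$ for all but countably many $x$.
\end{description}
\end{assB}

\begin{assV}
There is $\beta>0$ such that $\sigma^2\ge\beta$ everywhere.
\end{assV}

\begin{assC}
For every $(t,x,\nu)$, the set
\[
\mathcal S(t,x,\nu)=\big\{\big(b(t,x,\nu,u),\sigma^2(t,x,\nu,u),z\big):u\in U,\ z\ge f(t,x,\nu,u)\big\}
\]
is convex.
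\end{assC}

\begin{remark}\label{examples}
Assumption (B) covers the following situations.
\begin{itemize}
\item[i)] Assumption (A) of \cite{LJM} implies (B). We need neither Lipschitz dependence on the measure nor a moment of $\lambda$ of order larger than two.

\item[ii)] Under (V) and (B.2), conditions (B.4) and (B.5) hold automatically, since the left side of \eqref{key} is locally bounded. No regularity in $(t,x)$ is then required of $b,\sigma,f$. For example, they may be functions of $(t,x,\nu([0,x]),u)$ that are Borel in the first two arguments and continuous in the last two. Condition (B.3) holds because distribution functions converge outside a countable set. Likewise, $g$ may be a continuous function of $(x,\nu([0,x]))$.

\item[iii)] Let $\sigma=\sigma_0\sigma_1$ and $b=b_0+\sigma_0^2b_1$. Suppose that $b_0$ is Lipschitz and $\sigma_0$ is $\frac12$-H\"older in $x$, uniformly in the other variables, and that $\sigma_1$, $1/\sigma_1$ and $b_1$ are bounded. Then (B.4) holds, because $\sigma_0^2(y)\le2\sigma_0^2(x)+C|x-y|$. An example with $U=[0,1]$ is
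\[
\sigma(t,x,\nu,u)=u\,\big(1+\nu([0,x])+\one_D(t,x)\big),
\]
where $D$ is an arbitrary Borel set.
\end{itemize}
\end{remark}

\begin{remark}\label{occ}
For $P\in\cR(\mu)$, the cost $J(\mu,P)$ depends on $P$ only through $m^P$. Indeed, $m^P$ determines the law of $X_t$ for almost every $t$, hence for every $t$ by continuity. It then determines the function
\[
t\longmapsto\E^PK_t=\E^PX_t-\E^PX_0-\int\one_{\{s\le t\}}\,b(s,x,\mu_s,u)\,m^P(\dd s,\dd x,\dd u),
\]
and the expected boundary cost is the Stieltjes integral of $h(t,0,\mu_t)$ against this function.
\end{remark}

Our main results are the next two theorems.

\begin{theorem}\label{thm1}
Under Assumption (B), the game has a relaxed MFG solution.
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumption (B), the game has a relaxed Markovian MFG solution. Under Assumptions (B) and (C), it has a strict Markovian MFG solution.
\end{theorem}

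\begin{proof}[Proof of Theorem \ref{thm2}]
We use the following result of Brunick and Shreve \cite[Theorem 3.6]{BS}. Let $\Theta$ be a continuous updating function, that is, a continuous non-anticipative map with $\Theta_0(x,y)=x$ and $\Theta_{t+\cdot}(x,y)=\Theta(\Theta_t(x,y),y_{t+\cdot}-y_t)$. Let $Y$ be an It\^o process starting from $0$ whose drift and variance rates $b_t,\sigma_t^2$ are integrable, and let $Z=\Theta(Z_0,Y)$. Then there are Borel functions such that $\hat b(t,Z_t)=\E[b_t|Z_t]$ and $\hat\sigma^2(t,Z_t)=\E[\sigma_t^2|Z_t]$ for a.e.\ $t$, and there is a weak solution of
\[
\dd\hat Y_t=\hat b(t,\hat Z_t)\dd t+\hat\sigma(t,\hat Z_t)\dd\hat W_t,\qquad \hat Y_0=0,\qquad\hat Z=\Theta(\hat Z_0,\hat Y),
\]
such that $\hat Z_t$ and $Z_t$ have the same law for every $t$. No ellipticity is needed.

Let $P$ be given by Theorem \ref{thm1}, let $\mu=P\circ X^{-1}$, and disintegrate $m^P=\dd t\,\mu_t(\dd x)\,\hat q(t,x)(\dd u)$. On an extension of $\Omega$, $Y=X-X_0-K$ is an It\^o process, which we keep constant after time $T$. The map $\Sk$ in \eqref{skor} is a continuous updating function. We therefore obtain a process $\hat X=\Sk(\hat X_0,\hat Y)$ with marginals $\mu_t$. Moreover,
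\[
(\hat b,\hat\sigma^2)(t,x)=\int_U(b,\sigma^2)(t,x,\mu_t,u)\,\hat q(t,x)(\dd u)\qquad\text{for $\dd t\,\mu_t(\dd x)$-a.e.\ $(t,x)$.}
\]
Since $\hat X_t\sim\mu_t$, we may use the right side as the definition of $(\hat b,\hat\sigma^2)$ everywhere.

Put $\hat K=\hat X-\hat X_0-\hat Y$. The law $\hat P$ of $(\hat X,\hat q(t,\hat X_t)(\dd u)\dd t,\hat K)$ belongs to $\cR(\mu)$ and has occupation measure $m^P$. It is optimal by Remark \ref{occ}. The set $\cR^*(\mu)$ depends only on the marginals $(\mu_t)$, so $\hat P$ is a relaxed Markovian solution.

Now assume (C), and let $\hat f(t,x)=\int f(t,x,\mu_t,u)\,\hat q(t,x)(\dd u)$. The set $\mathcal S(t,x,\mu_t)$ is closed and convex, so it contains $(\hat b,\hat\sigma^2,\hat f)(t,x)$. Thus the minimum over $u\in U$ of $|b-\hat b|+|\sigma^2-\hat\sigma^2|+(f-\hat f)^+$ is zero. Let $\hat\alpha(t,x)$ be a Borel minimizer \cite[Theorem 18.19]{AB}. Replacing $\hat q$ by $\delta_{\hat\alpha}$ preserves the equation for $(\hat X,\hat K)$ and does not increase the cost. This gives a strict Markovian solution.
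\end{proof}

The third theorem shows that neither the exponent in \eqref{key} nor the restriction on the dimension can be relaxed. We write $\bar\nu=\int x\,\nu(\dd x)$.

\begin{theorem}\label{thm3}
Let $U$ be a single point, $f=h=0$, $g=-x$, and let $\lambda$ be the Dirac mass at the origin. For every $T>0$ and $\gamma\in(0,1)$, none of the following games has a relaxed MFG solution.
\begin{itemize}
\item[i)] On $\R_+$: $\sigma=0$ and $b(x,\nu)=\big(1\wedge(x-\bar\nu)^+\big)^\gamma$.
\item[ii)] On $\R_+$: $b=0$ and $\sigma^2(x,\nu)=\big(1\wedge(x-\bar\nu)^+\big)^\gamma$.
\item[iii)] On $\R_+^2$, with state $(x,y)$ and each coordinate reflected at $0$:
\[
\dd X_t=\sqrt{(Y_t-\varpi(\mu_t))^+}\,\dd B_t+\dd K^1_t,\qquad \dd Y_t=X_t\,\dd t+\dd K_t^2.
\]
Here $\varpi(\nu)=1/\log(e+1/v)$ with $v=\int x^2\,\nu(\dd x,\dd y)$, and $\varpi(\nu)=0$ if $v=0$.
\end{itemize}
\end{theorem}

The first two games satisfy (B) and (C), except that \eqref{key} holds with $|x-y|^\gamma$ in place of $|x-y|$. In the third, the drift and the covariance matrix are Lipschitz in the state, uniformly in the measure, and continuous in the measure. All three examples use the fact that Definition \ref{defsol} requires optimality among all weak solutions of the state equation.

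\section{Proof of Theorem \ref{thm1}}\label{sec3}

We apply the Kakutani--Fan--Glicksberg theorem to the best response correspondence. Its graph is closed because $\cR$ is upper hemicontinuous (Lemma \ref{upper}), the sets of occupation measures are lower hemicontinuous (Lemma \ref{lower}), and $J$ is continuous on the graph of $\cR$ (Lemma \ref{contJ}).

Most of the argument concerns control problems without a measure argument. Write $|c|=|a|+|b|$. We call $c=(a,b)$ \emph{admissible} if it is continuous in $u$, satisfies \eqref{growth}, and for each $R$ there is $L_R\ge1$ such that
\begin{equation}\label{struct}
|c(t,x,u)-c(t,y,u)|\le L_R\big(|x-y|+a(t,x,u)\big),\qquad x,y\in[0,R].
\end{equation}
We write $c^n\to c$ if all these pairs are admissible with the same constants and
\[
\Delta_n^R(t):=\int_0^R\sup_u|c^n-c|(t,x,u)\,\dd x\longrightarrow0\qquad\text{for all $t$ and $R$.}
\]
By (B.1)--(B.4), $\mu^n\to\mu$ in $\cP_2(\cC^+)$ implies $c^{\mu^n}\to c^\mu$.

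\subsection{Upper hemicontinuity}

\begin{lemma}\label{compare}
Let $c^n\to c$ and $R>0$. There is a constant $C$ such that, for all $n,t,u$, all $\delta\in(0,1]$, and all $x,y\in[0,R]$ with $|x-y|\le\delta$,
\[
|c^n(t,y,u)-c(t,x,u)|\le C\big(\delta+\delta^{-1}\Delta_n^{R+1}(t)+a(t,x,u)\wedge a^n(t,y,u)\big).
\]
\end{lemma}

\begin{proof}
We omit $(t,u)$ and put $d=\delta^{-1}\Delta_n^{R+1}(t)$ and $L=L_{R+1}$. Choose $z\in[x,x+\delta]$ with $|c^n(z)-c(z)|\le d$. By \eqref{struct}, $|c(z)-c(x)|\le L(\delta+a(x))$, and hence $a^n(z)\le C(\delta+d+a(x))$. Also, $|c^n(y)-c^n(z)|\le L(2\delta+a^n(z))$. Adding these inequalities gives the bound with $a(x)$. Going through the same three steps starting from $y$ gives the bound with $a^n(y)$.
\end{proof}

For a function $\varphi$ on $\mathsf E$, let $\varphi_\delta(t,x,u)=\delta^{-1}\int_x^{x+\delta}\varphi(t,y,u)\dd y$. Suppose that $\varphi$ is Borel, locally bounded and continuous in $u$. Then $\varphi_\delta$ is continuous in $u$ and locally Lipschitz in $x$. Moreover, Lebesgue's differentiation theorem in the separable space $C(U)$ gives
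\begin{equation}\label{leb}
\frac1\delta\int_{\{y\ge0:\,|y-x|\le\delta\}}\sup_u|\varphi(t,y,u)-\varphi(t,x,u)|\,\dd y\xrightarrow[\delta\to0]{}0\qquad\text{for a.e.\ }(t,x).
\end{equation}

The next lemma uses a Krylov estimate where there is noise, and continuity where there is none. See \cite{KL} for related limit theorems without control.

\begin{lemma}\label{integrals}
Let $c^n\to c$ and $P^n\in\cR(c^n)$. Let $(X^n,Q^n,K^n)$ have law $P^n$ and converge a.s.\ to $(X,Q,K)$. Let $\varphi^n,\varphi$ be Borel on $\mathsf E$, continuous in $u$, and bounded in absolute value by $C(1+x^2)$. Assume that
\begin{itemize}
\item[a)] $\int_0^R\sup_u|\varphi^n-\varphi|(t,x,u)\,\dd x\to0$ for all $t$ and $R$;
\item[b)] if $a(t,x,u)=0$, then $\varphi^n(t,y,u')$ and $\varphi(t,y,u')$ tend to $\varphi(t,x,u)$ as $(n,y,u')\to(\infty,x,u)$.
\end{itemize}
Then, for every $t$,
\[
\int_0^t\!\!\int_U\varphi^n(s,X^n_s,u)Q^n_s(\dd u)\dd s\longrightarrow\int_0^t\!\!\int_U\varphi(s,X_s,u)Q_s(\dd u)\dd s\qquad\text{in }L^1.
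\]
\end{lemma}

\begin{proof}
By Lemma \ref{moments}, the variables $\|X^n\|_T^2$ are uniformly integrable. After multiplying by a continuous cutoff, we may assume that $\varphi^n$ and $\varphi$ vanish for $x\ge R$. Let $m^n$ and $m$ be the occupation measures of the approximating and limiting laws.

The conclusion is standard for a fixed bounded integrand that is measurable in $t$ and continuous in $(x,u)$; see \cite[Corollary A.5]{Lacker}. In particular it holds for $\varphi_\delta$. It remains to prove
\begin{equation}\label{two}
\lim_{\delta\to0}\limsup_n\int|\varphi^n-\varphi_\delta|\,\dd m^n=0,\qquad \lim_{\delta\to0}\int|\varphi-\varphi_\delta|\,\dd m=0 .
\end{equation}

\textbf{Step 1.} For $\kappa>0$, Lemma \ref{density} gives
\[
\int_{\{a^n>\kappa\}}|\varphi^n-\varphi_\delta|\,\dd m^n\le C\kappa^{-1/2}\big\|\sup_u|\varphi^n-\varphi_\delta|\big\|_{L^2}.
\]
By a) and \eqref{leb}, this tends to $0$ when $n\to\infty$ and then $\delta\to0$.

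Now fix $t$. If $n_j\to\infty$, $(y_j,u_j)\to(x,u)$ and $a^{n_j}(t,y_j,u_j)\to0$, then $a(t,x,u)=0$, by Lemma \ref{compare} and continuity in $u$. Hence b) and the compactness of $[0,R]\times U$ imply
\[
\sup\big\{|\varphi^n-\varphi_\delta|(t,y,u):a^n(t,y,u)\le\kappa\big\}\longrightarrow0\qquad\text{as }(n,\delta,\kappa)\to(\infty,0,0),
\]
with $\sup\emptyset=0$. By dominated convergence in $t$, the integral over $\{a^n\le\kappa\}$ tends to $0$ in the same limit. This proves the first part of \eqref{two}.

\textbf{Step 2.} We claim that the $(t,x)$-marginal of $\one_{\{a>0,\,x<R\}}m$ is absolutely continuous. By Lemma \ref{compare}, there is $C_0$ such that $a_\delta\le C_0(\delta+a^n)$ whenever $x\le R$ and $\Delta_n^{R+2}(t)\le\delta^2$. At these points,
\[
\chi_\delta:=1\wedge(a_\delta-2C_0\delta)^+\le\sqrt{a^n/\delta}.
\]
The measure of the excluded set of times tends to $0$ as $n\to\infty$, and $\chi_\delta$ is continuous in $(x,u)$. So for $0\le\psi\in C_c([0,T]\times[0,R))$, Lemma \ref{density} gives
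\[
\int\psi\chi_\delta\,\dd m=\lim_n\int\psi\chi_\delta\,\dd m^n\le C\delta^{-1/2}\|\psi\|_{L^2}.
\]
By \eqref{struct}, $a\le C(\delta+a_\delta)$ for $x\le R$. Thus $\{a>0,x<R\}\subset\bigcup_j\{\chi_{1/j}>0\}$, and the claim follows.

By the claim and \eqref{leb}, $\varphi_\delta\to\varphi$ holds $m$-a.e.\ on $\{a>0\}$. By b), it holds everywhere on $\{a=0\}$. This proves the second part of \eqref{two}.
\end{proof}

\begin{lemma}\label{upper}
If $c^n\to c$ and $P^n\in\cR(c^n)$, then $(P^n)$ is relatively compact in $\cP_2(\Omega)$ and its limit points belong to $\cR(c)$. For each admissible $c$, the set $\cR(c)$ is nonempty, convex and compact.
\end{lemma}

\begin{proof}
Relative compactness is Lemma \ref{moments}. Take a convergent subsequence and use Skorokhod's representation. For $\phi\in C_b^2$, the functions $\varphi^n=a^n\phi''+b^n\phi'$ satisfy the hypotheses of Lemma \ref{integrals}; condition b) follows from Lemma \ref{compare}, \eqref{struct} and continuity in $u$. The maps $(x,k)\mapsto\int_0^t\phi'(x_s)\dd k_s$ and $(x,k)\mapsto\int_0^Tx_s\dd k_s$ are continuous on $\cC^+\times\mathcal A^+$. Hence the martingales in the definition of $\cR(c^n)$ converge in $L^1$ at each time. Testing their increments against bounded continuous functions of the past shows that the limit is a martingale. The initial and Skorokhod conditions also pass to the limit.

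Taking $c^n=c$ gives compactness, and convexity is clear. Finally, $(a_{1/n}+1/n,\,b_{1/n})\to c$, because averaging translates preserves \eqref{struct}. For these pairs, the drift and the volatility are locally Lipschitz in $x$ and have linear growth. The reflected equation with a constant control is therefore solvable, and the first assertion shows that $\cR(c)\ne\emptyset$.
\end{proof}

\begin{remark}\label{feedback}
Suppose that $c$ is admissible, $a\ge\varepsilon>0$, and $\alpha:[0,T]\times\R_+\to U$ is Borel. The pair $c(t,x,\alpha(t,x))$ is then admissible, since ellipticity implies \eqref{struct}. By Lemma \ref{upper}, there is a rule in $\cR(c)$ with $Q_t=\delta_{\alpha(t,X_t)}$.
\end{remark}

\subsection{Estimates for the Bellman equation}

Fix a bounded continuous function $F$ on $\mathsf E$ that is $\ell$-Lipschitz in $x$. For admissible $c$, set
\[
v(c)=\min_{P\in\cR(c)}\int F\,\dd m^P .
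\]
Fix $R\ge2$, and let $\tau=T\wedge\inf\{t:X_t\ge R-1\}$. By Lemma \ref{moments}, there is $C_*$, depending only on $T,\lambda,\Lambda,F$, such that
\begin{equation}\label{tail}
2T\|F\|_\infty\,P(\tau<T)\le C_*R^{-2}\qquad\text{for all }P\in\cR(c).
\end{equation}

In this subsection, $c$ is admissible and $a\ge\varepsilon>0$. We put $L=L_R$ and
\[
\cH(t,x,z,s)=\min_{u\in U}\big\{a(t,x,u)s+b(t,x,u)z+F(t,x,u)\big\}.
\]
The constants $C$ and $M$ may depend on $T,R,F,\Lambda,L$, but \emph{not on $\varepsilon$}.

Let $\mathcal W$ be the space of functions $V$ on $(0,T)\times(0,R)$ such that $V,V_t,V_x,V_{xx}\in L^2$ and $V_x=0$ at $x=0$ and $x=R$. We extend them to even, $2R$-periodic functions of $x$. Smooth functions with these symmetries are dense in $\mathcal W$, and $\mathcal W$ embeds continuously in $C([0,T];H^1(0,R))$.

The next proof combines a contraction argument of Cordes--Campanato type \cite{Camp} with a probabilistic form of the method of concave moduli \cite{IL}.

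\begin{lemma}\label{bellman}
There is $V\in\mathcal W$ such that $V(T,\cdot)=0$ and
\begin{equation}\label{HJB}
V_t+\cH(t,x,V_x,V_{xx})=0\qquad\text{a.e.\ on }(0,T)\times(0,R).
\end{equation}
It satisfies $|V|\le T\|F\|_\infty$, $|V_x|\le M$, and
\begin{equation}\label{verif}
v(c)\le\int V(0,x)\,\lambda(\dd x)+C_*R^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: existence.} Let $\Lambda'=\Lambda(1+R)^2$. For $\xi\in L^2$, let $V\in\mathcal W$ solve $V_t+\Lambda'V_{xx}=\xi$ with $V(T,\cdot)=0$. For $j>0$, use the norm $\|\xi\|^2=\iint e^{2jt}\xi^2\,\dd x\dd t$. Multiplying the equation by $e^{2jt}V_{xx}$ and integrating gives
\[
j\|V_x\|^2+\Lambda'\|V_{xx}\|^2\le\|\xi\|\,\|V_{xx}\|.
\]
Hence $\|V_{xx}\|\le\|\xi\|/\Lambda'$ and $\|V_x\|\le\|\xi\|/\sqrt{j\Lambda'}$. The map $\xi\mapsto\Lambda'V_{xx}-\cH(t,x,V_x,V_{xx})$ therefore has Lipschitz constant at most $1-\varepsilon/\Lambda'+\sqrt{\Lambda'/j}$. For large $j$ it is a contraction, and its fixed point solves \eqref{HJB}.

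\textbf{Step 2: verification.} Fix Borel versions of the derivatives of $V$, and a Borel map $\alpha(t,x)$ that attains the minimum in \eqref{HJB} for $x\le R$. Let $P$ be a rule with feedback $\alpha$, as in Remark \ref{feedback}. Apply It\^o's formula to smooth approximations of $V$ and take expectations. The reflection term vanishes. Since $a\ge\varepsilon$, Lemma \ref{density} allows us to pass to the limit, and we get
\[
\int V(0,x)\lambda(\dd x)=\E^P\Big[\int_0^\tau F(t,X_t,\alpha(t,X_t))\dd t+V(\tau,X_\tau)\Big].
\]
Together with \eqref{tail} and the bound on $|V|$ proved in the next step, this gives \eqref{verif}.

\textbf{Step 3: bounds.} Fix $t_0<T$ and $x_1,x_2\in[0,R]$ with $0<|x_1-x_2|<1$. Let $\pi(z)=\operatorname{dist}(z,2R\mathbb Z)$, with left derivative $\pi'$. Consider the system
\[
\dd Z^i_t=\pi'(Z_t^i)\,b^i_t\,\dd t+\sqrt{2a^i_t}\,\dd W^i_t,\qquad Z^i_{t_0}=x_i,\qquad i=1,2,
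\]
where $W^1,W^2$ are independent Brownian motions, $X^i=\pi(Z^i)$, and
\[
(a^i_t,b^i_t,F^i_t)=(a,b,F)\big(t,X^i_t,\alpha(t,X^2_t)\big).
\]
Its coefficients are bounded and Borel, and its diffusion matrix is uniformly positive. It therefore has a weak solution \cite[Theorem 2.6.1]{Krylov}. By the It\^o--Tanaka formula, $X^i$ has drift rate $b^i$ and variance rate $2a^i$, and is reflected at $0$ and $R$. The two martingale parts are orthogonal.

Lemma \ref{density} applies to each $X^i$. As in Step 2, for every stopping time $\varsigma\in[t_0,T]$,
\begin{equation}\label{dynkin}
V(t_0,x_i)\le\E\Big[\int_{t_0}^{\varsigma}F^i_t\,\dd t+V(\varsigma,X^i_\varsigma)\Big],\qquad\text{with equality for }i=2.
\end{equation}
Taking $i=2$ and $\varsigma=T$ gives $|V|\le T\|F\|_\infty$.

Let $D=|X^1-X^2|$, and let $\varsigma$ be the minimum of $T$ and the first time at which $D\in\{0,1\}$. Define
\[
\psi(t,z)=(\ell+2T\|F\|_\infty)\,e^{(L+1)(T-t)}\,\frac{1-e^{-Lz}}{1-e^{-L}},\qquad z\in[0,1].
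\]
Then $\psi_{zz}=-L\psi_z$, $0\le z\psi_z\le\psi$, and $\psi\ge(\ell+2T\|F\|_\infty)z$. Before $\varsigma$, the reflection terms can only decrease $D$. By \eqref{struct}, the remaining drift of $\psi(t,D_t)$ is at most
\[
-(L+1)\psi+L(D_t+a^1_t)\psi_z-L(a^1_t+a^2_t)\psi_z\le-\psi\le-\ell D_t .
\]
Also, $V(\varsigma,X^1_\varsigma)-V(\varsigma,X^2_\varsigma)\le\psi(\varsigma,D_\varsigma)$ in each of the cases $D_\varsigma=0$, $D_\varsigma=1$ and $\varsigma=T$. Since $F^1-F^2\le\ell D$, \eqref{dynkin} gives
\[
V(t_0,x_1)-V(t_0,x_2)\le\psi(t_0,|x_1-x_2|)\le M|x_1-x_2|.\qedhere
\]
\end{proof}

From now on we write
\[
p=V_x,\qquad r=V_{xx},\qquad H=-V_t=\cH(t,x,p,r).
\]
Let $\zeta\in C^1([0,R])$, and let $\Phi\in C^2(\R)$ satisfy $\Phi'(0)=0$ and have a bounded second derivative. Then $t\mapsto\int_0^R\zeta\Phi(p)\dd x$ is absolutely continuous, and
\begin{equation}\label{entropy}
\frac{\dd}{\dd t}\int_0^R\zeta\,\Phi(p)\,\dd x=\int_0^RH\big(\zeta'\Phi'(p)+\zeta\,\Phi''(p)\,r\big)\dd x .
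\end{equation}
For smooth elements of $\mathcal W$, with $H=-V_t$, this is an integration by parts. It extends to $\mathcal W$ by density.

We compare $H$ with a first order Hamiltonian that is Lipschitz in $x$. Put $N=LM+\ell$, $N'=LM(2+L)$, and
\[
H_0(t,x,z)=\inf_{y\in\mathbb Q\cap[0,R]}\big\{\cH(t,y,z,L|z|)+N|x-y|\big\},\qquad w=H-H_0(t,x,p).
\]
The function $H_0$ is Borel, it is Lipschitz in $(x,z)$ with a constant $C$, and $H_0(t,x,0)=\min_uF(t,x,u)$. Moreover,
\begin{equation}\label{sandwich}
\cH(t,x,z,0)\le H_0(t,x,z)\le\cH(t,x,z,N')\qquad\text{for }|z|\le M.
\end{equation}
Indeed, for fixed $(t,u)$, \eqref{struct} gives
\begin{align*}
b(x)z+F(x)&\le L|z|a(y)+b(y)z+F(y)+N|x-y|,\\
L|z|a(y)+b(y)z+F(y)&\le N'a(x)+b(x)z+F(x)+C|x-y|.
\end{align*}
We minimize over $u$ in both lines, and let $y\to x$ in the second.

Since $\cH$ is non-decreasing in its last argument, \eqref{sandwich} shows that $w\le0$ when $r\le0$, and $w\ge0$ when $r\ge N'$. For $0\le r\le N'$ we have $|w|\le C$. Therefore
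\begin{equation}\label{sign}
wr\ge-C .
\end{equation}

We also use an elementary chain rule. Suppose that $Z(x,z)$ is $C$-Lipschitz in $x$ for $|z|\le M$, and that $Z_z$ is continuous. For a.e.\ $t$, the map $x\mapsto Z(x,p(t,x))$ is then absolutely continuous, and
\begin{equation}\label{chain}
\Big|\frac{\dd}{\dd x}Z(x,p)-Z_z(x,p)\,r\Big|\le C\qquad\text{a.e.}
\end{equation}

The following one-sided bounds replace an $L^2$ bound on $V_{xx}$, which is not available uniformly in $\varepsilon$.

\begin{lemma}\label{energy}
There is a Borel function $G\ge1$ on $[0,T]\times[0,R]$ with $\|G\|_{L^2}\le C$ such that, for a.e.\ $(t,x)$ and all $u$,
\begin{align}
H-bp-F&\le\min\{ar,\ \sqrt a\,G\},\label{E1}\\
a\,r^-&\le C+\sqrt a\,G,\label{E2}\\
|H|&\le C+\max_{u'\in U}\sqrt{a(t,x,u')}\;G.\label{E3}
\end{align}
\end{lemma}

\begin{proof}
Take $\zeta=1$ and $\Phi(z)=z^2/2$ in \eqref{entropy}. Since $p(T,\cdot)=0$, we get $\iint Hr\le0$. Apply \eqref{chain} to $Z(x,z)=\int_0^zH_0(t,x,s)\dd s$. As $Z(x,p)$ vanishes at $x=0$ and $x=R$, we find $|\int_0^RH_0(t,x,p)\,r\,\dd x|\le C$. Hence $\iint wr\le C$, and \eqref{sign} gives $\iint|wr|\le C$. We define
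\[
G=1+N'\sqrt{\Lambda'}+\sqrt{2|wr|},\qquad \Lambda'=\Lambda(1+R)^2 .
\]

Fix $u$ and let $e=H-bp-F$. The definition of $\cH$ gives $e\le ar$, and \eqref{sandwich} gives $e\le w+N'a$. Thus
\[
e-N'a\le\min\{ar,w\}\le\sqrt{a|wr|},
\]
which proves \eqref{E1}.

If $r<0$, then $a|r|\le-e\le|w|+C$. So either $a|r|\le2C$, or $a|r|\le2|w|$. In the second case $(ar)^2\le2a|wr|$. This proves \eqref{E2}.

The upper bound on $H$ in \eqref{E3} follows from \eqref{E1}. The lower bound follows from \eqref{E2}, applied to a minimizing control.
\end{proof}

The Neumann condition can be lost in a boundary layer as $\varepsilon\to0$. The next lemma retains the consequence of it that we need. It is a quantitative version of the boundary entropy inequalities of \cite{BLN,Otto}.

Fix a probability density $\eta\in C_c^\infty(0,1)$. For $\delta\in(0,1]$, let $\eta_\delta=\delta^{-1}\eta(\cdot/\delta)$ and
\[
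\langle\varphi\rangle(t)=\int_0^\delta\eta_\delta(y)\varphi(t,y)\,\dd y,\qquad
\Gamma_\delta(t,x)=\frac1{\sqrt\delta}\int_{[0,R]\cap[x-\delta,x+\delta]}G(t,y)\,\dd y .
\]
For $\kappa\in(0,1)$, choose a non-increasing $\chi\in C^1(\R)$ with $\chi=1$ on $(-\infty,-\kappa]$, $\chi=0$ on $[0,\infty)$, and $|\chi'|\le2/\kappa$. Put
\[
F_0(t)=\min_uF(t,0,u),\qquad \Psi=\big\langle\chi(p)(H-F_0)\big\rangle .
\]

\begin{lemma}\label{boundary}
Let $\vartheta,\vartheta_1:[0,T]\to[0,1]$, where $\vartheta$ is Borel and $\vartheta_1$ is $C^1$. Then
\[
\int_0^T\vartheta\Psi\,\dd t\le C\Big(\kappa+\|\vartheta-\vartheta_1\|_{L^1}+\delta\|\vartheta_1'\|_\infty+\frac\delta\kappa+\frac1\kappa\int_0^T(\Gamma_\delta+\Gamma_\delta^2)(t,0)\,\dd t\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\Phi(z)=-\int_0^z\chi$ and $\zeta(x)=\int_x^\infty\eta_\delta$. Then $\Phi''$ is a probability density on $[-\kappa,0]$, and $I(t)=\int\zeta\Phi(p)\dd x$ takes values in $[0,M\delta]$. Since $\int(\zeta\Phi'(p))_x\dd x=0$, we may replace $H$ by $H-F_0$ in \eqref{entropy}. This gives
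\[
I'=\Psi+\int\zeta\,\Phi''(p)\,wr\,\dd x+\int\zeta\,\Phi''(p)\big(H_0(t,x,p)-F_0\big)r\,\dd x .
\]
By \eqref{sign}, the first integral is at least $-C\delta/\kappa$.

For the second, let $Z(x,z)=\int_0^z\Phi''(s)(H_0(t,x,s)-F_0(t))\dd s$. This function is $C$-Lipschitz in $x$. Since $H_0(t,0,0)=F_0(t)$, it satisfies $|Z|\le C(\kappa+\delta)$ for $x\le\delta$. Also, $Z(0,p(t,0))=0$. By \eqref{chain} and an integration by parts, the second integral differs from $\int\eta_\delta Z(x,p)\dd x$ by at most $C\delta$.

We conclude that $\Psi\le I'+C(\kappa+\delta/\kappa)$. Integrating by parts in time gives
\begin{equation}\label{b1}
\int_0^T\vartheta_1\Psi\,\dd t\le C\big(\kappa+\delta/\kappa+\delta\|\vartheta_1'\|_\infty\big).
\end{equation}

\textbf{Step 2.} Fix $t$, write $\Gamma=\Gamma_\delta(t,0)$, and let $A=a(t,0,u_*)=\max_ua(t,0,u)$. By \eqref{struct} and \eqref{E3}, $|H|\le C+C\sqrt{A+\delta}\,G$ on $[0,\delta]$. We claim that
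\begin{equation}\label{b2}
\sqrt{A+\delta}\;p^-\le C\sqrt\delta\,(1+\Gamma)\qquad\text{on }[0,\delta].
\end{equation}
If $A\le2L\delta$, this follows from $|p|\le M$. Otherwise, \eqref{struct} gives $a(t,y,u_*)\ge A/(2+2L)$ for $y\le\delta$, so that $r^-\le C/A+CG/\sqrt A$ by \eqref{E2}. Integrating from $p(t,0)=0$ gives $p^-\le C\delta/A+C\Gamma\sqrt{\delta/A}$, and \eqref{b2} follows.

Now $\chi(p)\le\min\{1,2p^-/\kappa\}$ and $\langle G\rangle\le C\Gamma/\sqrt\delta$. Hence $|\Psi|\le C+C\kappa^{-1}(\Gamma+\Gamma^2)$. We use this to bound $\int(\vartheta-\vartheta_1)\Psi\,\dd t$, and add \eqref{b1}.
\end{proof}

\subsection{Lower hemicontinuity of the occupation measures}

We return to admissible pairs that may be degenerate.

\begin{proposition}\label{value}
If $c^n\to c$, then $v(c^n)\to v(c)$.
\end{proposition}

\begin{proof}
Lemma \ref{upper} gives $\liminf_nv(c^n)\ge v(c)$. Applying this fact to $(a^n+\varepsilon,b^n)$ as $\varepsilon\to0$, we find $\varepsilon_n\in(0,1/n]$ with $v(c^n)\le v(a^n+\varepsilon_n,b^n)+1/n$. To prove $\limsup_nv(c^n)\le v(c)$, we may therefore assume that $a^n\ge\varepsilon_n$. After passing to a subsequence, we may also assume that $v(c^n)$ converges.

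Fix $R\ge2$ and a rule $P\in\cR(c)$ that attains $v(c)$. Define
\[
m=\E^P\big[\one_{\{t<\tau\}}\delta_{X_t}(\dd x)Q_t(\dd u)\big]\dd t,\qquad k(t)=\E^PK_{t\wedge\tau}.
\]
Let $V^n,G^n,\Gamma^n_\delta$ be the objects of the previous subsection for $c^n$, and let $\Delta_n=\Delta_n^{R+1}$. All constants below are independent of $n$.

\textbf{Step 1: choice of the smoothing scale.} Hardy's inequality gives, for every $x$,
\[
\int_0^1\Gamma^n_\delta(t,x)^2\,\frac{\dd\delta}\delta\le8\|G^n(t,\cdot)\|_{L^2}^2 .
\]
Hence the quantity
\[
\mathcal D_n(\delta)=\int(\Gamma^n_\delta)^2\,\dd m+\int_0^T\Gamma^n_\delta(t,0)^2\,\dd t
\]
satisfies $\int_0^1\mathcal D_n(\delta)\,\dd\delta/\delta\le C$. Since $\int_0^1\dd\delta/\delta=\infty$, Fatou's lemma yields $\delta_j\to0$ with $\liminf_n\mathcal D_n(\delta_j)<1/j$. This divergence plays the same role as in the argument of Yamada and Watanabe \cite{YW}.

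We also have $\int_0^T\Delta_n\dd t\to0$. After extracting a further subsequence and relabelling, we obtain $\delta_n\to0$ such that
\begin{equation}\label{scale}
\mathcal D_n(\delta_n)\to0,\qquad\int_0^T\Delta_n(t)\,\dd t\le\delta_n^4 .
\end{equation}
From now on we write $\delta=\delta_n$ and $\Gamma=\Gamma^n_{\delta_n}$, and we drop the index $n$ from $V,p,r,H,G$.

The set $\mathcal T_n=\{t:\Delta_n(t)>\delta^2\}$ has measure at most $\delta^2$. By Lemma \ref{compare}, for $t\notin\mathcal T_n$ and $x,y\in[0,R]$ with $|x-y|\le\delta$,
\begin{equation}\label{good}
|c^n(t,y,u)-c(t,x,u)|\le C_0\big(\delta+a(t,x,u)\wedge a^n(t,y,u)\big).
\end{equation}

\textbf{Step 2: the test function.} The process $X$ may spend a positive amount of time at $0$, with a drift of either sign. Put
\[
(\theta,b_\partial,F_\partial)(t)=\E^P\Big[\one_{\{t<\tau,\,X_t=0\}}\int_U(1,b,F)(t,0,u)\,Q_t(\dd u)\Big].
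\]
Let $\dot k$ be the density of the absolutely continuous part of $\dd k$. Define $\rho_*=b_\partial/(b_\partial+\dot k)$ where $b_\partial>0$, and $\rho_*=0$ elsewhere. Redefine $\rho_*$ to be $0$ on a Lebesgue null set that carries the singular part of $\dd k$. Then $0\le\rho_*\le1$ and
\begin{equation}\label{rho}
\rho_*\,(b_\partial\,\dd t+\dd k)=b_\partial^+\,\dd t .
\end{equation}

Fix $\kappa\in(0,1)$, and choose $\rho\in C^1([0,T];[0,1])$ with $\int|\rho-\rho_*|(\dd t+\dd k)\le\kappa$. This function does not depend on $n$, and the constants $C$ below do not depend on $\kappa$ or $\rho$. Define
\[
\phi(t,x)=\int_0^\delta\eta_\delta(z)\Big(\frac{1+\rho(t)}2V(t,x+z)+\frac{1-\rho(t)}2V(t,x-z)\Big)\dd z .
\]
Since $V$ is even and $M$-Lipschitz in $x$,
\begin{equation}\label{phi}
|\phi-V|\le M\delta,\qquad|\phi_{xx}|\le C/\delta,\qquad\phi_t(t,0)=-\langle H\rangle,\qquad\phi_x(t,0)=\rho\langle p\rangle .
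\end{equation}

The functions $\phi,\phi_x,\phi_{xx}$ are bounded and continuous, and $\phi_t\in L^2(0,T;C_b(\R))$. So It\^o's formula applies to $\phi(t,X_t)$ under $P$, by mollification in time. By Lemma \ref{density}, $a=0$ holds $m$-a.e.\ on $\{x=0\}$. Using \eqref{tail}, \eqref{verif} and \eqref{phi}, we obtain
\begin{equation}\label{main}
v(c^n)\le v(c)+2C_*R^{-2}+M\delta+\mathcal I_n+\mathcal B_n,
\end{equation}
where
\begin{align*}
\mathcal I_n&=-\int_{\{x>0\}}(\phi_t+a\phi_{xx}+b\phi_x+F)\,\dd m,\\
\mathcal B_n&=\int_0^T\big(\theta\langle H\rangle-F_\partial\big)\dd t-\int_0^T\rho\langle p\rangle\,(b_\partial\,\dd t+\dd k).
\end{align*}
By \eqref{rho} and the choice of $\rho$,
\begin{equation}\label{Bn}
\mathcal B_n\le\int_0^T\big(\theta\langle H\rangle-b_\partial^+\langle p\rangle-F_\partial\big)\dd t+C\kappa .
\end{equation}
For large $n$, \eqref{E3} and \eqref{phi} show that the integrands in $\mathcal I_n$ and in \eqref{Bn} are bounded in absolute value by $C(\delta^{-1}+\delta^{-1/2}\Gamma)$. The times in $\mathcal T_n$ thus contribute at most $C\delta+C\sqrt{\delta\,\mathcal D_n(\delta)}$, which tends to $0$. We discard these times in the next two steps.

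\textbf{Step 3: the interior term.} Fix $(t,x,u)$ with $0<x<R-1$, and write
\[
(A,B)=c(t,x,u),\qquad(A',B')=c^n(t,y,u),\qquad e=H(t,y)-B'p(t,y)-F(t,y,u).
\]
Here $A'$, $B'$ and $e$ are functions of $y$. Let $\av$ denote the average over $y=|x\pm z|$ with the weights that define $\phi$. It is given by a probability density on $[0,R]\cap[x-\delta,x+\delta]$ that is bounded by $C/\delta$.

The extensions of $H$ and $r$ are even, and that of $p$ is odd. Hence $\phi_{xx}=\av r$, $|\phi_t+\av H|\le M\delta\|\rho'\|_\infty$, and $|\phi_x-\av p|\le2M\one_{\{x<\delta\}}$. The integrand of $\mathcal I_n$ is therefore at most
\[
\mathcal E+C\delta(1+\|\rho'\|_\infty)+C\one_{\{0<x<\delta\}},\qquad\text{where }\ \mathcal E=\av(e-Ar)+M\av|B'-B| .
\]
The $m$-integrals of the last two terms tend to $0$. To estimate $\mathcal E$, we distinguish two cases.

\emph{Case 1: $A\le2C_0\delta$.} By \eqref{good}, $A'+|B'-B|\le C\delta$. Then \eqref{E1} gives $\av e\le C\sqrt\delta\av G\le C\Gamma$. Since $|\av r|\le C/\delta$, we get
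\[
\mathcal E\le C\big(\Gamma+\delta+\one_{\{0<A\le2C_0\delta\}}\big).
\]
The $m$-integral of the right side tends to $0$, by \eqref{scale} and dominated convergence.

\emph{Case 2: $A>2C_0\delta$.} By \eqref{good}, $A/C\le A'\le CA$. We use the inequality $e\le A'r$ in two ways:
\[
e-Ar\le
\begin{cases}
(1-A/A')\,e&\text{if }A<A',\\
(A/A'-1)\,A'r^-&\text{if }A\ge A'.
\end{cases}
\]
By \eqref{E1} and \eqref{E2}, in both cases
\begin{equation}\label{pointwise}
e-Ar\le C\,|1-A/A'|\,\big(1+\sqrt A\,G(t,y)\big).
\end{equation}
With integrals taken over $[0,R]\cap[x-\delta,x+\delta]$, put
\[
o_n(t,x)=\delta+\frac1\delta\int\sup_{u'}|c(t,y,u')-c(t,x,u')|\,\dd y,\qquad\widetilde G(t,x)=\Big(\frac1\delta\int G(t,y)^2\,\dd y\Big)^{1/2},
\]
and let $\omega_n=\one_{\{A>0\}}\min\{1,o_n/A\}^{1/2}$. Since $\Delta_n(t)\le\delta^2$, we have $\av(|A'-A|+|B'-B|)\le Co_n$. Also, $|1-A/A'|^2\le C\min\{1,|A'-A|/A\}$, and $o_n\le C\omega_n$ because $o_n$ and $A$ are bounded. The Cauchy--Schwarz inequality and \eqref{pointwise} now give
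\[
\mathcal E\le C\omega_n\big(1+\sqrt A\,\widetilde G\big).
\]

By Lemma \ref{density}, the $(t,x)$-marginal of $\sqrt a\,m$ has a density $\varrho\in L^2$. Together with \eqref{leb}, this shows that $\omega_n\to0$ $m$-a.e., so $\int\omega_n\dd m\to0$. The $(t,x)$-marginal of $\omega_n\sqrt a\,m$ has a density $\varrho_n\le\varrho$, which tends to $0$ in $L^1$ and hence in $L^2$. Since $\|\widetilde G\|_{L^2}\le\sqrt2\|G\|_{L^2}\le C$, we obtain
\[
\int\omega_n\sqrt a\,\widetilde G\,\dd m\le C\|\varrho_n\|_{L^2}\longrightarrow0 .
\]
The two cases together give $\limsup_n\mathcal I_n\le0$.

\textbf{Step 4: the boundary term.} For a.e.\ $t$, almost all controls that enter the definition of $(\theta,b_\partial,F_\partial)(t)$ satisfy $a(t,0,u)=0$. For these controls and $y\in[0,\delta]$, \eqref{good} gives $a^n(t,y,u)+|b^n(t,y,u)-b(t,0,u)|\le C_0\delta$. Integrating \eqref{E1} over them and using $G\ge1$, we get
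\begin{equation}\label{atzero}
\theta H\le b_\partial\,p+F_\partial+C\sqrt\delta\,G\qquad\text{for a.e.\ }y\in[0,\delta].
\end{equation}
If $b_\partial(t)\ge0$, the integrand in \eqref{Bn} is therefore at most $C\Gamma(t,0)$.

If $b_\partial(t)<0$, we write
\[
\theta H=(1-\chi(p))\,\theta H+\chi(p)\,\theta F_0+\theta\,\chi(p)(H-F_0).
\]
Where $\chi(p)<1$ we have $p>-\kappa$, so $b_\partial\,p\le C\kappa$. Moreover, $\theta F_0\le F_\partial$. By \eqref{atzero}, the integrand in \eqref{Bn} is then at most $C\kappa+C\Gamma(t,0)+\theta\Psi$.

Choose $\vartheta_1\in C^1([0,T];[0,1])$, independent of $n$, within distance $\kappa$ of $\theta\one_{\{b_\partial<0\}}$ in $L^1$. Apply Lemma \ref{boundary} with $\vartheta=\theta\one_{\{b_\partial<0\}\setminus\mathcal T_n}$. In view of \eqref{scale}, this gives $\limsup_n\mathcal B_n\le C\kappa$.

Returning to \eqref{main}, we find $\lim_nv(c^n)\le v(c)+2C_*R^{-2}+C\kappa$. The left side is unaffected by the extraction in Step 1. We let $\kappa\to0$, and then $R\to\infty$.
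\end{proof}

\begin{lemma}\label{lower}
Let $c^n\to c$ and $P\in\cR(c)$. Along a subsequence, there are $P^n\in\cR(c^n)$ that converge in $\cP_2(\Omega)$ to some $P'\in\cR(c)$ with $m^{P'}=m^P$.
\end{lemma}

\begin{proof}
By Lemma \ref{moments}, the nonempty compact sets $\cR(c^n)$ lie in one compact subset of $\cP_2(\Omega)$. Along a subsequence, they converge in the Hausdorff metric to a compact set $\mathcal K$. This set is convex, and $\mathcal K\subset\cR(c)$ by Lemma \ref{upper}.

The set $\{m^{P'}:P'\in\mathcal K\}$ is convex and weak-$*$ compact in the dual of $C_0(\mathsf E)$. Suppose that it does not contain $m^P$. The Hahn--Banach theorem then gives $F\in C_0(\mathsf E)$ with
\[
\int F\,\dd m^P<\min_{P'\in\mathcal K}\int F\,\dd m^{P'}.
\]
By uniform approximation, we may take $F$ Lipschitz in $x$. For this $F$, the left side is at least $v(c)$, and the right side equals $\lim_nv(c^n)$. This contradicts Proposition \ref{value}.
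\end{proof}

\subsection{Continuity of the cost and the fixed point}

\begin{lemma}\label{contJ}
Assume (B). Let $\mu^n\to\mu$ in $\cP_2(\cC^+)$, and let $P^n\in\cR(\mu^n)$ converge to $P$ in $\cP_2(\Omega)$. Then $P\in\cR(\mu)$ and $J(\mu^n,P^n)\to J(\mu,P)$.
\end{lemma}

\begin{proof}
The first assertion is Lemma \ref{upper}. For the second, we use Skorokhod's representation and note that $\sup_tW_2(\mu^n_t,\mu_t)\to0$. By (B.2), (B.3) and (B.5), Lemma \ref{integrals} applies to $\varphi^n(t,x,u)=f(t,x,\mu^n_t,u)$. So the running costs converge.

By (B.6), $h(t,0,\mu_t^n)$ converges uniformly in $t$ to the continuous function $h(t,0,\mu_t)$. Hence the boundary costs converge a.s. Also, $g$ is a.s.\ continuous at $(X_T,\mu_T)$; in the second alternative of (B.6), this follows from Lemma \ref{atoms}. Thus the terminal costs converge a.s. The expectations of both terms converge by Lemma \ref{moments}.
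\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{skor}, (B.2), Doob's inequality and Gronwall's lemma, there is $C_2=C_2(C_1,T,\lambda)$ such that
\[
\E^P\|X\|_t^2\le C_2\Big(1+\int_0^t\|\mu\|_s^2\,\dd s\Big)\qquad\text{for all }\mu\in\cP_2(\cC^+),\ P\in\cR(\mu).
\]
Let $S_0$ be the nonempty, closed and convex set of all $\mu$ such that $\|\mu\|_t^2\le C_2e^{C_2t}$ for every $t$. The estimate shows that
\[
S_1=\{P\circ X^{-1}:\mu\in S_0,\ P\in\cR(\mu)\}\subset S_0 .
\]
The pairs $c^\mu$ with $\mu\in S_0$ satisfy \eqref{growth} with a common $\Lambda$. By Lemma \ref{moments}, $S_1$ is tight and has uniformly integrable second moments. Its closed convex hull $S\subset S_0$ has the same properties, so it is compact in $\cP_2(\cC^+)$. On $S$, the $W_2$ topology agrees with the weak topology. We may thus regard $S$ as a compact convex subset of the locally convex space of finite signed measures.

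By Lemmas \ref{upper} and \ref{contJ}, each $\cR^*(\mu)$ is nonempty, compact and convex. Hence
\[
\Xi(\mu)=\{P\circ X^{-1}:P\in\cR^*(\mu)\}
\]
defines a correspondence from $S$ to $S$ with nonempty convex values.

We check that its graph is closed. Let $\mu^n\to\mu$ in $S$ and $P^n\in\cR^*(\mu^n)$. Along a subsequence, $P^n\to P\in\cR(\mu)$. Take any $\widetilde P\in\cR(\mu)$. Along a further subsequence, Lemma \ref{lower} gives $\widetilde P^n\in\cR(\mu^n)$ converging to a rule $P'\in\cR(\mu)$ with $m^{P'}=m^{\widetilde P}$. By Lemma \ref{contJ} and Remark \ref{occ},
\[
J(\mu,P)=\lim_nJ(\mu^n,P^n)\le\lim_nJ(\mu^n,\widetilde P^n)=J(\mu,P')=J(\mu,\widetilde P).
\]
So $P\in\cR^*(\mu)$, and the graph is closed.

The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} now gives $\mu\in\Xi(\mu)$. A rule $P\in\cR^*(\mu)$ with $P\circ X^{-1}=\mu$ is a relaxed MFG solution.
\end{proof}

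\section{Proof of Theorem \ref{thm3}}\label{sec4}

In each case, suppose that $P$ is a relaxed MFG solution with flow $(\mu_t)$. We first show that the state stays at the origin, so that $P$ has cost zero. We then find a rule with negative cost for the same flow, which is a contradiction. In the first two cases we write $\bar x(t)=\E^PX_t$.

\medskip
\noindent\textbf{Case i).} Since $\sigma=0$ and $b\ge0$, we have $K=0$. Thus $P$ is carried by the solutions of $\dot x_t=b(x_t,\mu_t)$ with $x_0=0$. Each of these solutions defines a control rule. Optimality therefore forces $X_T$ to be a.s.\ constant. On the other hand,
\[
\frac{\dd}{\dd t}\operatorname{Var}(X_t)=2\,\E^P\big[(X_t-\bar x(t))\,b(X_t,\mu_t)\big]\ge0 .
\]
So the variance vanishes for all $t$. Hence $X=\bar x$, the drift is zero, and $X\equiv0$.

For the flow $\mu_t=\delta_0$, the equation is $\dot x=(1\wedge x)^\gamma$. It has a solution starting from $0$ that is positive for $t>0$, and this solution has negative cost.

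\medskip
\noindent\textbf{Case ii).} Here $\bar x(t)=\E^PK_t$ is continuous and non-decreasing. Suppose that $\bar x(s)>0$. The volatility vanishes on the relatively open set $\{t\in[s,T]:X_t<\bar x(s)\}$. On each compact subinterval of this set the martingale part is constant, and then so is $K$, by \eqref{skor}. Since $\dd K$ is carried by $\{X=0\}$, we get $K_T=K_s$. Thus $\bar x(T)=\bar x(s)$ whenever $\bar x(s)>0$. As $\bar x$ is continuous and $\bar x(0)=0$, it vanishes identically, and $X\equiv0$.

For the flow $\mu_t=\delta_0$, we use a reflected version of Girsanov's example \cite{Gir}. Let $W$ be a Brownian motion and
\[
A_s=\int_0^s(1\wedge|W_r|)^{-\gamma}\,\dd r .
\]
Then $A_s\ge s$, and $\E A_s<\infty$ because $\gamma<1$. Let $s(t)$ be the inverse of $A$. By Tanaka's formula, $X_t=|W_{s(t)}|$ solves the reflected equation with variance rate $(1\wedge X_t)^\gamma$. Since $\E X_T^2=\E s(T)>0$, its cost is negative.

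\medskip
\noindent\textbf{Case iii).} Since $X\ge0$, we have $K^2=0$ and $Y_t=\int_0^tX_s\dd s$. By It\^o's formula, $v(t)=\E^PX_t^2$ is absolutely continuous and non-decreasing, and $\E^PY_t^2\le T^2v(t)$. For a.e.\ $t$ with $v(t)>0$,
\[
v'(t)=\E^P\big(Y_t-\varpi(\mu_t)\big)^+\le\frac{\E^PY_t^2}{4\varpi(\mu_t)}\le\frac{T^2}4\,v(t)\log\Big(e+\frac1{v(t)}\Big).
\]
Since $v(0)=0$, Osgood's lemma gives $v\equiv0$. So $X\equiv Y\equiv0$ and $\varpi(\mu_t)=0$.

The system with $\varpi=0$ has a nonzero solution starting from the origin; compare \cite{GLMNS} for the equation without reflection. Let $W$ be a Brownian motion, and put
\[
\widetilde Y_s=\Big(2\int_0^s|W_r|\,\dd r\Big)^{1/2},\qquad A_s=\int_0^s\frac{\dd r}{\widetilde Y_r}.
\]
We have $\E[1/\widetilde Y_s]\le\E\big|2\int_0^sW_r\dd r\big|^{-1/2}=Cs^{-3/4}$, so $A$ is finite. Also $A_\infty=\infty$, since $\widetilde Y_s=o(s)$ a.s.\ as $s\to\infty$.

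Let $s(t)$ be the inverse of $A$, and set $X_t=|W_{s(t)}|$ and $Y_t=\widetilde Y_{s(t)}$. Then $s'(t)=Y_t$ and $\dot Y_t=X_t$. By Tanaka's formula, $X$ is reflected at $0$ and has variance rate $Y_t$. This defines a control rule with $\E X_T^2=\E s(T)>0$, and its cost is negative.\qed

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}

\begin{lemma}\label{moments}
Fix $\Lambda$. The union of the sets $\cR(c)$, over all $c$ satisfying \eqref{growth}, is relatively compact in $\cP_2(\Omega)$.
\end{lemma}

\begin{proof}
By \eqref{skor}, both $K_t-K_s$ and $|X_t-X_s|$ are at most $2\sup_{s\le r\le t}|Y_r-Y_s|$. Let $\xi=\|X\|_T+K_T$. After localization, the Burkholder--Davis--Gundy and Gronwall inequalities, applied conditionally on $X_0$, give
\[
\E[\xi^4\,|\,X_0]\le C(1+X_0^4),\qquad\E\big[|X_t-X_s|^4+|K_t-K_s|^4\,\big|\,X_0\big]\le C(1+X_0^4)|t-s|^2 .
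\]
The law of $X_0$ is fixed and $\mathcal U$ is compact. Kolmogorov's criterion, applied on the events $\{X_0\le N\}$, therefore gives tightness. Moreover,
\[
\E\big[\xi^2\one_{\{\xi>N\}}\big]\le C\int\min\big\{1+x^2,\ N^{-2}(1+x^4)\big\}\,\lambda(\dd x),
\]
and the right side tends to $0$ as $N\to\infty$.
\end{proof}

The next bound is a one-dimensional form of Krylov's estimate \cite[Chapter 2]{Krylov}. We include a short proof that allows reflection and relaxed controls.

\begin{lemma}\label{density}
Let $c$ satisfy \eqref{growth} and let $P\in\cR(c)$. The $(t,x)$-marginal of $\sqrt a\,m^P$ has a density whose $L^2$ norm is bounded in terms of $T,\Lambda,\lambda$. Equivalently, for all Borel $\psi$,
\[
\int\sqrt{a(t,x,u)}\,|\psi(t,x)|\,\dd m^P\le C\|\psi\|_{L^2([0,T]\times\R_+)}.
\]
An estimate of the same form holds for any It\^o process with bounded drift and variance rates that is reflected at both ends of a compact interval.
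\end{lemma}

\begin{proof}
Let $(X',Q',K')$ be an independent copy of $(X,Q,K)$, and let $j_\delta$ be a smooth even mollifier. Define $\phi$ by $\phi''=j_\delta*j_\delta$ and $\phi(0)=\phi'(0)=0$, so that $|\phi'|\le1$. Write $\bar a_t=\int a(t,X_t,u)Q_t(\dd u)$, and define $\bar a'_t$ in the same way. By Lemma \ref{moments}, $X_T$ and the variation of the finite variation part of $X$ have bounded expectations. It\^o's formula for $\phi(X-X')$ thus gives
\[
\E\int_0^T(\bar a_t+\bar a'_t)\,\phi''(X_t-X'_t)\,\dd t\le C,
\]
with $C$ independent of $\delta$.

For a function $\varphi$ on $\mathsf E$, put $[\varphi](t,z)=\E\int_Uj_\delta(z-X_t)\varphi(t,X_t,u)Q_t(\dd u)$. By independence, the left side above equals $2\iint[a]\,[1]\,\dd z\dd t$. By the Cauchy--Schwarz inequality, $[a]\,[1]\ge[\sqrt a]^2$. The mollifications of the marginal of $\sqrt a\,m^P$ are therefore bounded in $L^2$, and we let $\delta\to0$.

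On an interval $[0,R]$, It\^o's formula for $(X-R/2)^2$ shows that both reflection terms are integrable. The same proof then applies.
\end{proof}

\begin{lemma}\label{atoms}
Let $c$ satisfy \eqref{growth} with $a\ge\varepsilon>0$, and let $P\in\cR(c)$. Then the law of $X_T$ has no atoms.
\end{lemma}

\begin{proof}
Fix $0\le x_0<R$. Put $\Lambda'=\Lambda(1+R)^2$, $\kappa=1/(8\Lambda')$ and $\gamma=2\kappa\varepsilon$. For $\delta>0$, let $s=T+\delta-t$ and $\psi(t,z)=s^{-\gamma}e^{-\kappa z^2/s}$. If $\varepsilon\le a\le\Lambda'$ and $|b|\le\Lambda'$, then
\[
\frac{\psi_t+a\psi_{zz}+b\psi_z}{\psi}
=\frac{\gamma-2\kappa a}s-\frac{\kappa(1-4\kappa a)z^2}{s^2}-\frac{2\kappa bz}s
\le-\frac{\kappa z^2}{2s^2}+\frac{2\kappa\Lambda'|z|}s\le2\kappa\Lambda'^2=:C .
\]
The function $\widetilde\psi(t,x)=\psi(t,x-x_0)+\psi(t,x+x_0)$ satisfies $\widetilde\psi_x(t,0)=0$. Hence $e^{-Ct}\widetilde\psi(t,X_t)$, stopped when $X$ enters $[R,\infty)$, is a supermartingale. It follows that
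\[
P\big(X_T=x_0,\ \|X\|_T<R\big)\le2e^{CT}(\delta/T)^{\gamma}.
\]
We let $\delta\to0$, and then $R\to\infty$.
\end{proof}

\end{document}
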